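\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cI}{\mathcal{I}_\omega}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\step}[2]{\medskip\noindent\textit{\underline{Step #1:} #2.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Particle-wise ensemble Kalman inversion:\\ sharp rates and the Osgood threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex regularizer can enter ensemble Kalman inversion (EKI) through a single subgradient at the ensemble mean or through one subgradient per particle. We determine how much regularity the particle-wise flow needs and how fast it converges. For linear forward models in dimension $d\ge2$ and $\mu$-strongly convex objectives whose gradient has modulus of continuity $\omega$, the worst-case squared error at time $t$ is
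\[
\exp\Big(-c\,\frac{\mu}{d}\int_{1/\sqrt t}^{1}\frac{\dd r}{\omega(r)}\Big),
\]
up to a factor independent of $t$, with $c$ between two universal positive constants. This holds for every ensemble size $J\ge d+1$. In particular, convergence is guaranteed if and only if $\omega$ satisfies the Osgood condition. For $L$-Lipschitz gradients the rate is $t^{-c\mu/(dL)}$, so the dimension and the condition number both enter the exponent, although the flow is affine invariant. When the Osgood condition fails, we construct one regularizer for which open sets of ensembles of every size $J\ge d+1$ circle forever at a positive distance from the minimizer, in continuous and in discrete time.
\end{abstract}

\section{Introduction}

Variational regularization recovers an unknown parameter from noisy data by minimizing an objective $\Phi_R=\Phi+R$, the sum of a data misfit and a convex penalty. Ensemble Kalman inversion (EKI) approaches this task with $J$ interacting particles. For a linear forward model and a differentiable penalty, its deterministic continuous-time form is
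\begin{equation}\label{eq:flow}
\frac{\dd x^{(j)}(t)}{\dd t}=-C(t)\,\nabla\Phi_R\big(x^{(j)}(t)\big),\qquad j=1,\dots,J,
\end{equation}
where $C(t)$ is the empirical covariance of the particles. If $\Phi_R$ is a strongly convex quadratic and $C(0)$ is invertible, the squared error decays like $1/t$, whatever the dimension and the conditioning.

Weissmann \cite{W26} recently extended EKI to non-smooth penalties. He first writes down the direct analogue of \eqref{eq:flow}, in which each particle uses a subgradient of $R$ at its own position \cite[(10)]{W26}. Because the covariance of that system is hard to control, he analyzes a second system, in which all particles share one subgradient taken at the ensemble mean \cite[(11)]{W26}. The covariance then does not depend on $R$, and the rate $1/t$ persists for every convex penalty. This leaves open whether the passage to the mean is only a technical convenience, and it suggests the following question:
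\begin{center}
\textit{How regular must the penalty be if every particle evaluates its own gradient,\\ and what does this choice cost in the rate of convergence?}
\end{center}
We show that both parts are answered by one quantity. If $\omega$ is a modulus of continuity of $\nabla\Phi_R$, set
\begin{equation}\label{eq:I}
\cI(t):=\int_{1/\sqrt t}^{1}\frac{\dd r}{\omega(r)},\qquad t\ge1 .
\end{equation}
In the worst case the logarithm of the error is of order $-(\mu/d)\,\cI(t)$, where $\mu$ is the strong convexity constant. The threshold for convergence is therefore the \emph{Osgood condition} $\cI(\infty)=\infty$. This condition is best known as a uniqueness criterion for differential equations. It has a different role here, since \eqref{eq:flow} has unique solutions on both sides of the threshold.

\subsection{Related work}

EKI was proposed in \cite{ILS13}, and its gradient-flow structure was identified in \cite{SS17}. Quadratic regularization was added in \cite{CST20}, and the linear dynamics are described completely in \cite{BW23}. For nonlinear forward maps and quadratic penalties, \cite{W22} proves an algebraic rate under strong convexity and Lipschitz continuity of the gradient. The exponent depends on the condition number, and no matching lower bound is given. Inequality constraints are treated in \cite{HW23}, and $\ell_p$ penalties are treated through a change of variables in \cite{L21}. The closest work to ours is \cite{W26}, which formulates the particle-wise flow for general convex penalties but does not analyze it. We are not aware of an earlier sharp rate or regularity threshold for \eqref{eq:flow}.

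Adding noise to \eqref{eq:flow} gives the interacting Langevin dynamics of \cite{GHLS20}. For their mean-field limit, Tan and Chen \cite{TC26} bound the covariance from below, uniformly in time, in terms of the relative entropy. Without noise the covariance tends to zero, and the issue is the speed at which it does so. Lai and Chen \cite{LC26} prove dimension-free global rates for the Gaussian Fisher--Rao flow under uniform Hessian bounds. They also report planar logarithmic-spiral examples, from a companion note, which show that their dependence on the condition number is sharp. Our lower bounds use a spiral as well, and the equations \eqref{eq:ref} that it solves resemble their flow. Here the spiral is adapted to an arbitrary modulus, is shown to attract actual ensembles, and is combined with a second construction that produces the factor $1/d$.

A classical example of an adaptive simplex collapsing at a wrong point is McKinnon's counterexample for the Nelder--Mead method \cite{M98}. Non-convergent trajectories of other methods of convex optimization are constructed in \cite{BP22}.

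Several of our tools are known. The comparison of the largest eigenvalue of $C^{-1}$ with its determinant is in the spirit of Powell's analysis of BFGS \cite{P76}. Treating a rough gradient as a Lipschitz gradient with an additive error follows \cite{DGN14}, and the nonlinear Gronwall argument is Bihari's \cite{B56}. Prescribing a trajectory and then interpolating a convex function is the approach of \cite{THG17}. For this step we use the extension theorem of Azagra, Le~Gruyer and Mudarra \cite{ALM18}.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Convergence under the Osgood condition.} Theorem~\ref{thm:upper} bounds the objective gap of every particle by a multiple of $\exp(-\frac{2\mu}{d+1}\cI(t))$. The bound is explicit and does not depend on $J$.
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that this exponent is optimal up to a universal factor, simultaneously in $\mu$, $\omega$, $d$ and $J$. Even at condition number $4$, the squared error can decay as slowly as $t^{-O(1/d)}$.
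\item \textbf{Stable failure beyond the threshold.} For every modulus violating the Osgood condition, Theorem~\ref{thm:fail} gives a regularizer for which the particles do not converge at all. The failure persists under perturbation of the initial ensemble, for arbitrarily large ensembles, and under explicit time discretization.
\end{itemize}
Three cases illustrate the result. In each, $c$ lies between two universal positive constants.
\begin{center}
\begin{tabular}{lll}
\hline
$\omega(r)$ for small $r$ & particle-wise flow, worst case & mean-subgradient flow\\
\hline
$Lr$ & $t^{-c\mu/(dL)}$ & $O(1/t)$\\
$Lr\log(1/r)$ & $(\log t)^{-c\mu/(dL)}$ & $O(1/t)$\\
$Lr\log^{1+a}(1/r)$ or $Lr^{a}$, $0<a<1$ & no convergence & $O(1/t)$\\
\hline
\end{tabular}
\end{center}

\paragraph{Outline.}
Section~\ref{sec:setup} defines the problem class and collects the covariance identities. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:lower} proves the two negative results, and Section~\ref{sec:concl} concludes.

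\section{Mathematical setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|x\|_C^2=x^\top C^{-1}x$ for $C\succ0$. A dot denotes $\dd/\dd t$. A constant is \emph{universal} if it depends on no parameter of the problem. A \emph{modulus} is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A modulus is nondecreasing, and $\omega(r)/r$ is nonincreasing.

\subsection{Inverse problem}

We work in the linear setting of \cite{W26}. The unknown lies in $\R^d$ and the misfit is $\Phi(x)=\frac12\|Ax-y\|_\Gamma^2$, where $A$, $y$ and $\Gamma$ may include a Tikhonov block.

\begin{assumption}\label{ass}
It holds that $A^\top\Gamma^{-1}A\succeq\mu I$ with $\mu>0$. The regularizer $R:\R^d\to[0,\infty)$ is convex and differentiable, and for a modulus $\omega$,
\[
\|\nabla\Phi_R(x)-\nabla\Phi_R(z)\|\le\omega(\|x-z\|)\qquad\text{for all }x,z\in\R^d .
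\]
\end{assumption}

The class of these problems is denoted by $\cP_d(\mu,\omega)$, and the minimizer of $\Phi_R$ by $x_*$. Strong convexity forces $\omega(r)\ge\mu r$. Consequently $\cI(at+b)-\cI(t)$ stays bounded as $t\to\infty$, for any $a>0$ and $b\ge0$.

\subsection{Particle-wise ensemble Kalman inversion}

For an ensemble $(x^{(j)})_{j=1}^J$, bars denote averages over $j$. Set
\[
e^{(j)}=x^{(j)}-\bar x,\qquad g^{(j)}=\nabla\Phi_R(x^{(j)}),\qquad \gamma^{(j)}=g^{(j)}-\bar g,
\]
\[
C=\frac1J\sum_j e^{(j)}e^{(j)\top},\qquad D=\frac1J\sum_j\gamma^{(j)}e^{(j)\top},\qquad \delta=\operatorname{tr}D,\qquad \gamma^2=\frac1J\sum_j\|\gamma^{(j)}\|^2 .
\]
As in \cite{W26} we assume $C(0)\succ0$, so that $J\ge d+1$. Under Assumption~\ref{ass}, the particle-wise inclusion \cite[(10)]{W26} is exactly \eqref{eq:flow}. It gives $\dot e^{(j)}=-C\gamma^{(j)}$ and $\dot C=-CD-D^\top C$. Hence $P=C^{-1}$ satisfies
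\begin{equation}\label{eq:P}
\dot P=DP+PD^\top,\qquad \frac{\dd}{\dd t}\log\det C=-2\delta .
\end{equation}
The following elementary lemma makes the flow unambiguous.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, every initial ensemble with $C(0)\succ0$ generates a unique global solution of \eqref{eq:flow}. The function $r(t)=\lambda_{\min}(C(t))^{1/2}$ is positive and locally Lipschitz, and $|\frac{\dd}{\dd t}r^{-1}|\le\gamma$ almost everywhere.
\end{lemma}

\begin{proof}
Local solutions exist by Peano's theorem. They are bounded, and hence global, because each $\Phi_R(x^{(j)})$ is nonincreasing. While $C\succ0$, \eqref{eq:P} and the Cauchy--Schwarz inequality give, for a unit vector $a$,
\[
\Big|\frac{\dd}{\dd t}\|a\|_C^2\Big|=\Big|\frac2J\sum_j\langle a,\gamma^{(j)}\rangle\langle e^{(j)},Pa\rangle\Big|\le2\gamma\|a\|_C .
\]
Since $r^{-1}=\max_a\|a\|_C$, the bound on $r^{-1}$ follows, and $C$ cannot degenerate in finite time.

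Let $\tilde x$ be a second solution with the same initial value, and put $\Delta_j=x^{(j)}-\tilde x^{(j)}$. Then $P\dot\Delta_j=-(g^{(j)}-\tilde g^{(j)})+P(\tilde C-C)\tilde g^{(j)}$. Convexity gives $\langle\Delta_j,g^{(j)}-\tilde g^{(j)}\rangle\ge0$. On a compact time interval, $P$, $\dot P$, $C$ and $\tilde g^{(j)}$ are bounded, and $C$ is a Lipschitz function of the ensemble. Thus $V=\sum_j\Delta_j^\top P\Delta_j$ satisfies $\dot V\le KV$ for some $K$, and $V\equiv0$.
\end{proof}

\begin{remark}
For the mean-subgradient flow one has $C(t)^{-1}\succeq2\mu tI$ by \cite[Lemma~3.3]{W26}. Applying \cite[Proposition~3.4]{W26} with a second solution whose mean rests at $x_*$ gives $\|\bar x(t)-x_*\|^2\le\|\bar x(0)-x_*\|^2_{C(0)}/(2\mu t)$. This is the last column of the table above.
\end{remark}

\section{Convergence under the Osgood condition}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
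Let Assumption~\ref{ass} hold and let $C(0)\succ0$. Define
\[
r_0=\frac{\lambda_{\min}(C(0))}{\det C(0)^{1/(2d)}},\qquad r_t=\big(r_0^{-2}+2(d+1)\mu t\big)^{-1/2}.
\]
Then for all $j$ and all $t\ge0$,
\begin{equation}\label{eq:upper}
\Phi_R(x^{(j)}(t))-\Phi_R(x_*)\le\big(\Phi_R(x^{(j)}(0))-\Phi_R(x_*)\big)\exp\Big(-\frac{2\mu}{d+1}\int_{r_t}^{r_0}\frac{\dd r}{\omega(r)}\Big).
\end{equation}
The integral equals $\cI(t)+O(1)$. In particular, all particles converge to $x_*$ if $\cI(\infty)=\infty$.
\end{theorem}

For $\omega(r)=Lr$ the exponential factor in \eqref{eq:upper} is $(1+2(d+1)\mu r_0^2t)^{-\mu/((d+1)L)}$.

The idea of the proof is as follows. By Lemma~\ref{lem:basic}, the ensemble can only become thin if its gradients are dispersed. Lemma~\ref{lem:disp} shows that dispersed gradients force $\det C$ to decrease. The total decrease is limited by $\det C\ge r^{2d}$.

\subsection{Dispersion of the gradients}

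\begin{lemma}\label{lem:disp}
Under Assumption~\ref{ass}, every ensemble and every $r>0$ satisfy
\[
r\gamma\le\frac{\delta}{2d}+\frac{d+1}{2}\,r\,\omega(r).
\]
\end{lemma}

\begin{proof}
Put $L_r=\omega(r)/r$. From $\omega(u)\le L_r\max(r,u)$ we get $\int_0^a\omega(u)\,\dd u\le\frac12L_r(a^2+r^2)$ for all $a\ge0$. Hence, for every $\xi\in\R^d$,
\[
\Phi_R(x^{(k)})+\langle g^{(k)},x^{(j)}+\xi-x^{(k)}\rangle\le\Phi_R(x^{(j)}+\xi)\le\Phi_R(x^{(j)})+\langle g^{(j)},\xi\rangle+\tfrac12L_r(\|\xi\|^2+r^2).
\]
Choose $\xi=(g^{(k)}-g^{(j)})/L_r$ and add the same inequality with $j$ and $k$ exchanged. This yields
\[
\langle g^{(j)}-g^{(k)},x^{(j)}-x^{(k)}\rangle\ge L_r^{-1}\|g^{(j)}-g^{(k)}\|^2-L_rr^2 .
\]
Summing over $j,k$ and dividing by $2J^2$ gives $(r\gamma)^2\le r\omega(r)\,\big(\delta+\frac12r\omega(r)\big)$. The claim follows from $\sqrt{ab}\le\frac d2a+\frac1{2d}b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

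\begin{proof}
Write $r=r(t)=\lambda_{\min}(C(t))^{1/2}$.

\step{1}{An integral inequality for the smallest eigenvalue} By \eqref{eq:P} and $\det C\ge r^{2d}$,
\[
\int_0^t\delta\le\tfrac12\log\det C(0)+d\log\frac1{r(t)} .
\]
Lemma~\ref{lem:basic} gives $\frac{\dd}{\dd t}\log\frac1r\le r\gamma$. Integrating Lemma~\ref{lem:disp} therefore yields
\[
\log\frac1{r(t)}\le\log\frac1{r(0)}+\frac{\log\det C(0)}{4d}+\frac12\log\frac1{r(t)}+\frac{d+1}2\int_0^tr\,\omega(r).
\]
After rearranging, this reads
\[
r(t)\ge\underline r(t):=r_0\exp\Big(-(d+1)\int_0^tr\,\omega(r)\Big).
\]

\step{2}{The accumulated covariance} We have $-\dot{\underline r}=(d+1)\,\underline r\,r\,\omega(r)$. Since $\omega(r)\ge\mu r$, this is at least $(d+1)\mu\underline r^3$, and so $\underline r(t)\le r_t$. Since $\omega(r)/r\le\omega(\underline r)/\underline r$, it is at most $(d+1)r^2\omega(\underline r)$. Therefore
\[
(d+1)\int_0^t\lambda_{\min}(C)\ge\int_{\underline r(t)}^{r_0}\frac{\dd u}{\omega(u)}\ge\int_{r_t}^{r_0}\frac{\dd u}{\omega(u)} .
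\]

\step{3}{Descent} By strong convexity,
\[
\frac{\dd}{\dd t}\Phi_R(x^{(j)})=-\langle g^{(j)},Cg^{(j)}\rangle\le-2\mu\lambda_{\min}(C)\big(\Phi_R(x^{(j)})-\Phi_R(x_*)\big).
\]
Gronwall's inequality and Step~2 give \eqref{eq:upper}.
\end{proof}

\begin{remark}
If $C(0)$ is singular and nonzero, the particles stay in the affine hull of the initial ensemble. Theorem~\ref{thm:upper} then applies to the restriction of $\Phi_R$ to this hull, with $d$ replaced by $\operatorname{rank}C(0)$.

For $d=1$ no condition on $\omega$ is needed. In the time $\int_0^tC$, all particles solve the same scalar gradient flow. If this time diverges, they converge to $x_*$. Otherwise they converge and $C\to0$, so they share one limit. That limit is $x_*$, because distinct solutions of a scalar autonomous equation can merge only at an equilibrium.
\end{remark}

\section{Lower bounds and failure of convergence}\label{sec:lower}

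Throughout this section $d\ge2$, and $\omega$ is a modulus with $\omega(r)\ge4\mu r$. For $\omega(r)=Lr$ this means $L/\mu\ge4$. Some margin is necessary, since $L=\mu$ admits only quadratic objectives.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c_0$ with the following property. For every $J\ge d+1$ there exist a problem in $\cP_d(\mu,\omega)$, an ensemble of size $J$ with $C(0)\succ0$, and $c>0$ such that the solution of \eqref{eq:flow} satisfies
\[
\|\bar x(t)-x_*\|^2\ge c\,\exp\Big(-\frac{c_0\mu}{d}\,\cI(t)\Big)\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{theorem}[Stable failure]\label{thm:fail}
Suppose that $\cI(\infty)<\infty$. There exist a problem in $\cP_d(\mu,\omega)$ and a circle $\mathcal S$ of positive radius centered at $x_*$ with the following property. For every $M>0$ there is a nonempty open set $\mathcal U_M$ of pairs of a mean and a positive definite covariance such that, for every $J$, the conditions
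\begin{equation}\label{eq:basin}
(\bar x(0),C(0))\in\mathcal U_M,\qquad\max_j\|e^{(j)}(0)\|_{C(0)}\le M
\end{equation}
imply that the set of accumulation points of each particle of \eqref{eq:flow} is $\mathcal S$.

For the same problem and any step size $h>0$, the same statement holds for the scheme
\begin{equation}\label{eq:euler}
x^{(j)}_{k+1}=x^{(j)}_k-h\,C_k\nabla\Phi_R(x^{(j)}_k),
\end{equation}
with $\mathcal U_M$ depending on $h$.
\end{theorem}

\begin{remark}
One always has $\|e^{(j)}\|_C^2\le J$. Taking $M=\sqrt J$ thus gives a nonempty open set of failing ensembles for each $J\ge d+1$, and this set has positive probability under any nondegenerate Gaussian initialization.

Next consider a compactly supported law with invertible covariance. Choose $M$ larger than the radius of its support about its mean, measured in its covariance norm, and take an affine image of the law whose mean and covariance lie in $\mathcal U_M$. By the law of large numbers, independent samples from this image satisfy \eqref{eq:basin} with probability tending to one as $J\to\infty$.

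Finally, a modulus of order $r\log^2(1/r)$ near $0$ yields one failing regularizer that is locally $C^{1,a}$ for all $a<1$.
\end{remark}

Both theorems rest on the same spiral.
\begin{itemize}
\item Lemmas~\ref{lem:profile} and~\ref{lem:spiral} construct an exact solution of the equations governing an infinitesimally narrow ensemble. Large curvature across the path keeps the ensemble thin in the descent direction, so it moves almost along a level set.
\item Lemma~\ref{lem:ridge} builds a regularizer that has this curvature in a thin strip around the spiral.
\item Proposition~\ref{prop:stab} shows that nearby ensembles never leave the strip.
\item Proposition~\ref{prop:dim} gains the factor $d$. In high dimension the particles can be so far apart that their gradients imitate a curvature of order $d$ times larger than $\omega$ permits.
\end{itemize}
Multiplying $\Phi_R$ by a constant only rescales time and the step size. We therefore assume from now on that $\mu=\frac12$ and $\omega(r)\ge2r$, and we take $\Phi(x)=\frac14\|x\|^2$. The variable $s$ is logarithmic time, and a prime denotes $\dd/\dd s$.

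\subsection{A reference spiral}

Let $B>0$ be a parameter, and let $\varepsilon_0>0$ be a small universal constant, fixed below. For $s\ge0$ put
\[
\ell(s)=\ee^{-s/4},\qquad\Lambda(s)=\frac{\omega(\ell(s))}{\ell(s)},\qquad\lambda(s)=\frac1{B\Lambda(s)} .
\]
The function $\lambda$ is nonincreasing, and the substitution $r=\ell$ gives
\begin{equation}\label{eq:lambda}
\int_0^s\lambda\le\frac4B\,\cI(\ee^s).
\end{equation}
Until Section~\ref{sec:proofs} we assume that
\begin{equation}\label{eq:small}
\lambda(\infty)<\varepsilon_0^2 .
\end{equation}

\begin{lemma}[Smooth profile]\label{lem:profile}
There is a smooth function $\varepsilon:(0,\infty)\to(0,\infty)$ with $\varepsilon(s)^2\to\lambda(\infty)$ as $s\to\infty$ and $\inf_{s\ge1}s\,\varepsilon(s)>0$, such that, with universal constants $K_i$,
\[
\varepsilon^{-2}\le B\Lambda,\qquad|\varepsilon^{(i)}(s)|\le K_i\,\frac{\varepsilon(s)}{s^i},\qquad\int_0^s\varepsilon^2\le\frac{12}B\,\cI(\ee^s).
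\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi\ge0$ on $(0,\infty)$ with $\chi(u)=u$ for $u\le\frac12$, $\chi(u)=0$ for $u\ge1$, and $\int\chi=1$. Define
\[
\varepsilon(s)^2=\int_0^1\chi(u)\lambda(su)\,\dd u=\frac1s\int_0^\infty\chi(u/s)\lambda(u)\,\dd u .
\]
Monotonicity of $\lambda$ gives $\varepsilon^2\ge\lambda$ and the stated limit. Moreover $s^2\varepsilon(s)^2\ge\int_0^{s/2}u\lambda(u)\,\dd u$. Differentiating the second formula $i$ times shows that $s^i|(\varepsilon^2)^{(i)}|$ is at most a universal multiple of
\[
\int_0^1u\lambda(su)\,\dd u=4\int_0^{1/2}u\lambda(2su)\,\dd u\le4\varepsilon(s)^2 .
\]
The derivative bounds for $\varepsilon$ follow by the chain rule. Finally $\int\chi(u)u^{-1}\,\dd u\le3$, so $\int_0^s\varepsilon^2\le3\int_0^s\lambda$, and \eqref{eq:lambda} applies.
\end{proof}

The radius of the spiral will be
\begin{equation}\label{eq:rho}
\rho(s)=\exp\Big(-4\int_0^s\varepsilon^2\Big),\qquad\text{so that}\qquad\rho(s)^2\ge\exp\Big(-\frac{96}B\,\cI(\ee^s)\Big).
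\end{equation}

\paragraph{Conventions.}
All statements below concern sufficiently large $s$. In particular $\varepsilon\le\varepsilon_0$. We put $\theta=\varepsilon_0+1/s$, and the constants in $O(\cdot)$ are universal.

We write $a\simeq b$ if $a/b$ is a universal function of finitely many of the variables $\varepsilon^2,\varepsilon'/\varepsilon,\varepsilon''/\varepsilon,\dots$, which is analytic near the origin and equals $1$ at the origin. If $b$ is a monomial in $\varepsilon^{\pm1}$ and $\rho$, then $a'/a$ is an analytic function of such variables that vanishes at the origin. In that case $a=(1+O(\theta))b$ and $a'=O(\theta)a$.

We write $O_*(a)$ for a quantity bounded by $K(\varepsilon\rho)^{-k}a$. Here $k$ is a universal integer, and $K$ is independent of $s$, of $J$ and of the starting time $s_0$ used below. Only finitely many exponents $k$ occur, and $(\varepsilon\rho)^{-1}$ is at most a constant times $s\,\ee^{4\varepsilon_0^2s}$. We can therefore fix $\varepsilon_0$ so small that
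\begin{equation}\label{eq:tame}
|O_*(a)|\le\ee^{s/100}a\qquad\text{for large }s,
\end{equation}
and that all $O(\theta)$ terms below are as small as required. The functions $\varepsilon$ and $\rho$ change by a factor $1+O(\theta)$ on intervals of length two, so it does not matter where in such an interval they are evaluated.

Let $\Pi$ be the orthogonal projection of $\R^d$ onto the plane of the first two coordinates, and let $\Pi^\perp=I-\Pi$.

\begin{lemma}[Exact spiral]\label{lem:spiral}
For large $s$ there exist a curve $m(s)$ and an orthonormal frame $T(s),N(s)$ in this plane with
\[
\|m\|=\rho,\qquad m=\rho N+O(\varepsilon\rho),\qquad m'=vT,\qquad N'=\Omega T,\qquad T'=-\Omega N,
\]
and matrices
\[
H=I+\kappa NN^\top,\qquad Q=p\,TT^\top+q\,(TN^\top+NT^\top)+w\,NN^\top+2\Pi^\perp
\]
with $I\preceq H\preceq Q$, such that
\begin{equation}\label{eq:ref}
Qm'=-m,\qquad Q'+Q=2H .
\end{equation}
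The coefficients satisfy
\begin{equation}\label{eq:asy}
v\simeq\varepsilon\rho,\qquad\Omega\simeq\varepsilon,\qquad p\simeq4,\qquad q\simeq-\varepsilon^{-1},\qquad w\simeq\varepsilon^{-2},\qquad\kappa\simeq\tfrac12\varepsilon^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Define successively
\[
E=-\rho\rho'=4\varepsilon^2\rho^2,\qquad v=\tfrac12\sqrt{E-E'},\qquad\alpha=\frac Ev,\qquad\beta=\sqrt{\rho^2-\alpha^2},\qquad\Omega=\frac{v+\alpha'}\beta,
\]
\[
p=\frac\alpha v,\qquad q=-\frac\beta v,\qquad w=p-\frac{q+q'}\Omega,\qquad\kappa=\frac{w+w'}2-\Omega q-1 .
\]
Then $v=\varepsilon\rho\,(1+8\varepsilon^2-2\varepsilon'/\varepsilon)^{1/2}$, $\alpha\simeq4\varepsilon\rho$ and $\beta\simeq\rho$. The relations \eqref{eq:asy} follow in the order listed.

Let the frame rotate with angular velocity $\Omega$, and set $m=\beta N-\alpha T$. Since $\beta\beta'=-\alpha v-\alpha\alpha'=-\alpha\beta\Omega$, we obtain
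\[
m'=(\beta'+\alpha\Omega)N+(\beta\Omega-\alpha')T=vT,\qquad Qm'=v(pT+qN)=-m .
\]
The $TT$, $TN$ and $NN$ entries of $Q'+Q$ are
\[
p+p'+2\Omega q,\qquad q+q'+\Omega(w-p),\qquad w+w'-2\Omega q .
\]
The last two equal $0$ and $2+2\kappa$ by definition. For the first, use $p=\alpha^2/E=E/v^2$ to find
\[
p+p'+2\Omega q=\frac{E-E'}{v^2}+\frac{2\alpha'}v-\frac{2(v+\alpha')}v=2 .
\]
This proves \eqref{eq:ref}. In the basis $(T,\varepsilon N)$, the planar part of the quadratic form $Q-H$ has the matrix $\big(\begin{smallmatrix}3&-1\\-1&1/2\end{smallmatrix}\big)+O(\theta)$, which is positive definite.
\end{proof}

Because $\rho'=-4\varepsilon^2\rho$, different points of the spiral are separated:
\begin{equation}\label{eq:sep}
\|m(s)-m(\tilde s)\|\ge\rho(s)-\rho(\tilde s)\ge\varepsilon(s)^2\rho(s)\min(1,\tilde s-s),\qquad\tilde s\ge s .
\end{equation}

\subsection{Construction of the regularizer}

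\begin{lemma}\label{lem:ridge}
There is a universal $B_0>0$ such that, for $B=B_0$, the following holds. There is a problem in $\cP_d(\frac12,\omega)$ with $x_*=0$ such that
\begin{equation}\label{eq:core}
\Phi_R(x)=\tfrac12\|x\|^2+\tfrac12\kappa(\sigma)n^2\qquad\text{whenever}\quad\Pi x=m(\sigma)+nN(\sigma),\quad|n|<\ell(\sigma),
\end{equation}
and $\sigma$ is sufficiently large. On this strip $\sigma$ and $n$ are smooth functions of $x$, and the second and third derivatives of $\Phi_R$ are $O_*(1)$.
\end{lemma}

\begin{proof}
We first work in the plane.

\step{1}{Tubular coordinates} Consider the map $(\sigma,n)\mapsto m(\sigma)+nN(\sigma)$ on the set $\sigma>s_1$, $|n|<2\ell(\sigma)^{1/2}$, with $s_1$ large. Its Jacobian has modulus $v+n\Omega\ge\frac12\varepsilon\rho$, by \eqref{eq:asy} and \eqref{eq:tame}.

Suppose that a point $x$ has two preimages, with parameters $\sigma<\tilde\sigma$. Then $\|m(\sigma)-m(\tilde\sigma)\|\le4\ee^{-\sigma/8}$, so $\tilde\sigma-\sigma<1$ by \eqref{eq:sep}. The function $u\mapsto\langle x-m(u),T(u)\rangle$ vanishes at $\sigma$ and at $\tilde\sigma$. Between them $\|x-m(u)\|\le\rho/4$, so its derivative $-v-\Omega\langle x-m(u),N(u)\rangle$ is negative. This is a contradiction.

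Hence the map is a diffeomorphism onto an open tube, which does not contain $0$. On the tube
\begin{equation}\label{eq:coord}
\nabla n=N,\qquad\nabla\sigma=\frac T{v+n\Omega},
\end{equation}
and the derivatives of $\sigma$ and $n$ of orders one to three are $O_*(1)$.

\step{2}{The perturbation} Fix a smooth even function $\Psi$ with $\Psi(u)=u^2/2$ for $|u|\le1$, $0\le\Psi''\le1$, and $\Psi''=0$ for $|u|\ge2$. Fix smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$. Here $\chi_0=0$ on $(-\infty,1]$ and $\chi_0=1$ on $[2,\infty)$, while $\chi_1=1$ on $[-\frac12,\frac12]$ and $\chi_1=0$ outside $[-1,1]$. With $\ell=\ell(\sigma)$ put
\[
U(\sigma,n)=\ell^2\,\Psi(n/\ell)\,\chi_1(n/\ell^{1/2}),\qquad\psi=\vartheta(\sigma)\kappa(\sigma)U(\sigma,n),\qquad\vartheta(\sigma)=\chi_0(\sigma-s_1),
\]
and let $\psi=0$ outside the tube. Define $\psi_k$ in the same way, with $\vartheta$ replaced by $\vartheta_k=\vartheta\,(1-\chi_0(\cdot-k))$. Each $\psi_k$ is smooth and compactly supported in the tube.

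Since $|\Psi'|\le2$, $\Psi(u)\le2|u|$ and $|u|\Psi''(u)\le2$, direct differentiation gives
\[
U,\ U_\sigma,\ U_{\sigma\sigma}=O(\ell^{3/2}),\qquad U_n,\ U_{n\sigma}=O(\ell),\qquad U_{nn}=\Psi''\chi_1+O(\ell^{1/2}).
\]
By \eqref{eq:coord} and \eqref{eq:tame}, for large $s_1$ and uniformly in $k$,
\[
\|\nabla\psi_k\|\le c_1\kappa\ell,\qquad\nabla^2\psi_k=\vartheta_k\,\kappa\,\Psi''\chi_1\,NN^\top+O_*(\ell^{1/2}),
\]
where $c_1$ is universal and the last term has norm at most $\frac12$. Since $\kappa+\frac12\le\varepsilon^{-2}\le B\Lambda$, we conclude that
\begin{equation}\label{eq:psibounds}
\nabla^2\psi_k\succeq-\tfrac12I,\qquad\|\nabla\psi_k\|\le c_1B\,\omega(\ell),\qquad\|\nabla^2\psi_k\|\le B\,\frac{\omega(\ell)}\ell .
\end{equation}

\step{3}{The modulus of the gradient} Let $\|x-z\|=r>0$. At a point where $\|\nabla\psi_k\|>c_1B\omega(r)$, \eqref{eq:psibounds} forces $\ell>r$, and hence $\|\nabla^2\psi_k\|\le B\omega(r)/r$. Follow the segment $[x,z]$ from each endpoint to the first point where $\|\nabla\psi_k\|\le c_1B\omega(r)$, or along its whole length if there is no such point. This gives
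\[
\|\nabla\psi_k(x)-\nabla\psi_k(z)\|\le(1+2c_1)B\,\omega(r)=\tfrac12\omega(r)\qquad\text{for }B=B_0:=\frac1{2+4c_1}.
\]
Since $\kappa\ell\to0$, the functions $\psi_k$ and their gradients converge uniformly. Thus $\psi$ is $C^1$, its gradient has modulus $\omega/2$, and $\frac14\|\cdot\|^2+\psi$ is convex.

Set $R(x)=\frac14\|x\|^2+\psi(\Pi x)$ on $\R^d$. Then $\nabla\Phi_R$ has modulus $r+\frac12\omega(r)\le\omega(r)$. Since $\psi\ge0=\psi(0)$, the minimizer is $0$. Formula \eqref{eq:core} holds for $\sigma>s_1+2$, and the derivative bounds follow from Step~1.
\end{proof}

\subsection{Stability of the spiral}

\begin{proposition}\label{prop:stab}
Consider the problem of Lemma~\ref{lem:ridge}. For every $M>0$ and all sufficiently large $s_0$ there is a nonempty open set $\mathcal U_M$ such that \eqref{eq:basin} implies
\[
\max_j\|x^{(j)}(t)-m(\sigma(s))\|\le\ee^{-s/3},\qquad s=\log(t+\ee^{s_0}),\quad t\ge0,
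\]
for a continuous function $\sigma$ with $|\sigma(s)-s|\le1$. The same holds for the piecewise linear interpolation of \eqref{eq:euler} on the grid $t=kh$, if $s_0$ is also large in terms of $h$.
\end{proposition}

\begin{proof}
In this proof the reference quantities of Lemma~\ref{lem:spiral}, their derivatives, and $\varepsilon$ and $\rho$ are evaluated at $\sigma=\sigma(s)$. Write
\[
\bar x=m+nN+x_\perp,\qquad x_\perp=\Pi^\perp\bar x,\qquad\hat Q:=\ee^{-s}P=Q+Z,\qquad\sigma'=1+\eta .
\]
With $Z_{TN}=T^\top ZN$ and so on, define
\[
\zeta_0=\frac n{\varepsilon^2\rho},\qquad\zeta_1=Z_{TT},\qquad\zeta_2=\varepsilon Z_{TN},\qquad\zeta_3=\varepsilon^2Z_{NN},\qquad\zeta=(\zeta_0,\dots,\zeta_3,x_\perp,\Pi^\perp Z).
\]
The norm $|\zeta|$ combines a universal inner product on $\R^4$, chosen in Step~3, with the Euclidean and Frobenius norms on the last two components. For fixed $s$, the pair $(\sigma,\zeta)$ is a coordinate system for $(\bar x,C)$ near the spiral.

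Let $\mathcal U_M$ be defined by $|\sigma-s_0|<\frac12$ and $|\zeta|<\ee^{-0.4s_0}$ at $s=s_0$. We work on the maximal interval starting at $s_0$ on which
\begin{equation}\label{eq:boot}
|\sigma-s|\le1,\qquad|\zeta|\le\ee^{-s/3},\qquad\max_j\|e^{(j)}\|_C^2\le M^2+1 .
\end{equation}
The symbol $\cE$ denotes any term of size $O_*(\ee^{-s/2})$. This includes all terms of size $O_*(|\zeta|^2)$.

\step{1}{Reduction to mean and covariance} By \eqref{eq:boot} we have $\hat Q\succeq\frac12I$ and $\hat Q=O_*(1)$. Hence $e^{(j)}=O_*(\ee^{-s/2})$ and $Pe^{(j)}=O_*(\ee^{s/2})$. The strip \eqref{eq:core} has half-width $\ee^{-\sigma/4}$, so by \eqref{eq:coord} and \eqref{eq:tame} it contains a ball about $\bar x$ that holds all particles. Taylor expansion gives
\begin{equation}\label{eq:taylor}
g^{(j)}=\nabla\Phi_R(\bar x)+\nabla^2\Phi_R(\bar x)\,e^{(j)}+O_*(\ee^{-s}).
\end{equation}
It follows that $DP=\nabla^2\Phi_R(\bar x)+\cE$. Using \eqref{eq:P} and $\dd t=\ee^s\dd s$, we obtain
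\begin{equation}\label{eq:closed}
\hat Q\bar x'=-\nabla\Phi_R(\bar x)+\cE,\qquad\hat Q'+\hat Q=2\nabla^2\Phi_R(\bar x)+\cE .
\end{equation}
In the derivative of $\|e^{(j)}\|_C^2$ the Hessian terms cancel:
\begin{equation}\label{eq:shape}
\big(\|e^{(j)}\|_C^2\big)'=2\ee^s\big(\langle e^{(j)},DPe^{(j)}\rangle-\langle e^{(j)},\gamma^{(j)}\rangle\big)=\cE .
\end{equation}

\step{2}{Linearization} From \eqref{eq:core} and \eqref{eq:coord},
\[
\nabla\Phi_R(\bar x)=m+(1+\kappa)nN+x_\perp+\cE,\qquad\nabla^2\Phi_R(\bar x)=H+\frac nv\,H_1+\cE,
\]
where $H_1=\kappa\Omega\,TT^\top+\kappa'(TN^\top+NT^\top)$. Moreover $\bar x'=(v+n\Omega)(1+\eta)T+n'N+x_\perp'$. Comparing \eqref{eq:closed} with \eqref{eq:ref} shows first that $\eta$, $n'$ and $x_\perp'$ are $O_*(\ee^{-s/3})$. Their products with $\zeta$ are therefore of type $\cE$, and we obtain
\begin{align}
Q\big[(v\eta+n\Omega)T+n'N+x_\perp'\big]&=-vZT-(1+\kappa)nN-x_\perp+\cE,\label{eq:lin1}\\
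Z'&=-Z+\frac{2n}v\,H_1-\eta\,(2H-Q)+\cE .\label{eq:lin2}
\end{align}
The $T$ and $N$ components of \eqref{eq:lin1} are
\[
p(v\eta+n\Omega)+qn'=-vZ_{TT}+\cE,\qquad q(v\eta+n\Omega)+wn'=-vZ_{TN}-(1+\kappa)n+\cE .
\]
Taking the rotation of the frame into account, \eqref{eq:lin2} gives
\begin{align*}
(Z_{TT})'&=-Z_{TT}+2\kappa\Omega n/v+(p-2)\eta-2\Omega Z_{TN}+\cE,\\
(Z_{TN})'&=-Z_{TN}+2\kappa'n/v+q\eta+\Omega(Z_{TT}-Z_{NN})+\cE,\\
(Z_{NN})'&=-Z_{NN}+(w-2-2\kappa)\eta+2\Omega Z_{TN}+\cE .
\end{align*}
Applying $\Pi^\perp$ to \eqref{eq:lin1} and \eqref{eq:lin2} gives
\begin{equation}\label{eq:perp}
x_\perp'=-\tfrac12x_\perp-\tfrac v2\,\Pi^\perp ZT+\cE,\qquad(\Pi^\perp Z)'=-\Pi^\perp Z+\cE .
\end{equation}

\step{3}{Contraction} Insert \eqref{eq:asy} into the five scalar equations. Up to errors $O(\theta)(|\zeta|+|\eta|+|\zeta_0'|)+\cE$, they read
\[
4\eta-\zeta_0'=-\zeta_1,\qquad-\eta+\zeta_0'=-\tfrac12\zeta_0-\zeta_2,
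\]
\[
\zeta_1'=\zeta_0-\zeta_1-2\zeta_2+2\eta,\qquad\zeta_2'=-\zeta_2-\zeta_3-\eta,\qquad\zeta_3'=-\zeta_3 .
\]
For small $\theta$ the first two can be solved for $\eta$ and $\zeta_0'$. They give $\eta=-\frac13(\frac12\zeta_0+\zeta_1+\zeta_2)+O(\theta)|\zeta|+\cE$, and therefore
\[
\begin{pmatrix}\zeta_0\\\zeta_1\\\zeta_2\\\zeta_3\end{pmatrix}'=\frac13\begin{pmatrix}-2&-1&-4&0\\2&-5&-8&0\\\frac12&1&-2&-3\\0&0&0&-3\end{pmatrix}\begin{pmatrix}\zeta_0\\\zeta_1\\\zeta_2\\\zeta_3\end{pmatrix}+O(\theta)|\zeta|+\cE .
\]
The matrix, including the factor $\frac13$, has characteristic polynomial $(z+1)^2\big((z+1)^2+1\big)$. All its eigenvalues have real part $-1$. Choose the inner product on $\R^4$ so that the quadratic form of this matrix is at most $-\frac12$ times the squared norm. Together with \eqref{eq:perp}, $v=O(\theta)$ and \eqref{eq:tame}, this gives
\[
|\zeta|'\le-0.4\,|\zeta|+\ee^{-0.49s}\qquad\text{almost everywhere.}
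\]
For large $s_0$ it follows that $|\zeta|\le2\ee^{-0.4s}$ and $\eta=O(\ee^{-0.4s})$. Thus $|\sigma-s|\le\frac34$, and \eqref{eq:shape} gives $\|e^{(j)}\|_C^2\le M^2+\frac12$. All three inequalities in \eqref{eq:boot} are strictly improved, so they hold for all $s\ge s_0$. The bounds on $\zeta$ and $e^{(j)}$ give the assertion.

\step{4}{Discrete time} Let $t\in[kh,(k+1)h)$, and suppose that \eqref{eq:boot} holds up to time $t$ for the interpolated ensemble. On this interval $\dot x^{(j)}=-C(kh)g^{(j)}(kh)=O_*(\ee^{-s})$ and $\dot e^{(j)}=O_*(\ee^{-3s/2})$. Hence $C(t)-C(kh)=O_*(\ee^{-2s})$, and
\[
\dot x^{(j)}=-C(t)\,\tilde g^{(j)},\qquad\tilde g^{(j)}:=P(t)C(kh)\,g^{(j)}(kh)=g^{(j)}(t)+O_*(\ee^{-s}).
\]
The vectors $\tilde g^{(j)}$ thus satisfy \eqref{eq:taylor}, and \eqref{eq:P} holds with $D$ formed from them. Steps~1--3 apply without change.
\end{proof}

\subsection{The effect of the dimension}

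We use the following result, which is \cite[Theorem~4.11]{ALM18} with the constant $M$ there equal to one.

\begin{theorem}[Azagra, Le Gruyer, Mudarra]\label{thm:ALM}
Let $\tilde\omega$ be a strictly increasing unbounded modulus, and put $W(a)=\int_0^a\tilde\omega^{-1}(u)\,\dd u$, where $\tilde\omega^{-1}$ is the inverse function. Let $X\subset\R^d$, and let $f:X\to\R$ and $G:X\to\R^d$ satisfy
\[
f(x)\ge f(z)+\langle G(z),x-z\rangle+W(\|G(x)-G(z)\|)\qquad\text{for all }x,z\in X .
\]
Then there is a convex $C^1$ function $F$ on $\R^d$ with $F=f$ and $\nabla F=G$ on $X$, whose gradient has modulus $8\tilde\omega$.
\end{theorem}

\begin{proposition}\label{prop:dim}
Let $d\ge2^{16}$, $J\ge d+1$ and $B=2^{-20}d$. For large $s_0$ there exist a problem in $\cP_d(\frac12,\omega)$ with $x_*=0$ and a solution of \eqref{eq:flow} with $J$ particles and $C(0)\succ0$ such that $\bar x(t)=m(\log(t+\ee^{s_0}))$ for all $t\ge0$.
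\end{proposition}

\begin{proof}
We prescribe the trajectories first and construct the objective afterwards.

\step{1}{A well-separated ensemble} Give $\{1,\dots,J\}$ the uniform probability measure. Split it into $d+1$ clusters whose sizes differ by at most one. Each cluster has mass between $\frac1{2(d+1)}$ and $\frac2{d+1}$. Collect the clusters into three groups, each containing at least a quarter of them. Each group then has mass at least $\frac18$.

The centered functions that are constant on clusters form a space of dimension $d$. Choose an orthonormal basis whose first two elements are constant on groups, and let $\xi_j\in\R^d$ be the vector of its values at $j$. The $\xi_j$ have mean $0$ and covariance $I$. The reproducing kernels of the two partitions give
\[
1+\langle\Pi\xi_j,\Pi\xi_k\rangle=\frac{\mathbf 1\{\text{same group}\}}{\text{mass of the group of }j},\qquad1+\langle\xi_j,\xi_k\rangle=\frac{\mathbf 1\{\text{same cluster}\}}{\text{mass of the cluster of }j}.
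\]
Consequently, for $j$ and $k$ in different clusters,
\begin{equation}\label{eq:xi}
\|\Pi\xi_j\|^2\le7,\qquad\|\Pi^\perp\xi_j\|^2\ge\tfrac{d+1}2-8\ge\tfrac d4,\qquad\langle\Pi^\perp\xi_j,\Pi^\perp\xi_k\rangle\le0 .
\end{equation}

\step{2}{Trajectories} Let $Y'=-Q^{-1}HY$ with $Y(s_0)=(\ee^{s_0}Q(s_0))^{-1/2}$. The matrix $Y$ commutes with $\Pi$, and $\Pi^\perp Y=(2\ee^s)^{-1/2}\Pi^\perp$. By \eqref{eq:ref}, $Y^\top(\ee^sQ)Y$ has derivative zero, so it equals $I$. For $s\ge s_0$ set
\[
e_j=Y\xi_j,\qquad x_j=m+e_j,\qquad b_j=\kappa\langle N,e_j\rangle N .
\]
The ensemble $(x_j)$ has mean $m$ and covariance $C=YY^\top=\ee^{-s}Q^{-1}$. In the time $t=\ee^s-\ee^{s_0}$ it satisfies
\begin{equation}\label{eq:presc}
\dot x_j=-C(m+He_j)=-C(x_j+b_j).
\end{equation}
From $H\preceq Q$ and \eqref{eq:xi} we get
\[
\langle\Pi e_j',H\Pi e_j'\rangle\le\langle\Pi e_j,HQ^{-1}H\Pi e_j\rangle\le\langle\Pi e_j,H\Pi e_j\rangle\le7\ee^{-s}.
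\]
Thus $\kappa\langle N,e_j\rangle^2$ and $\kappa\langle N,e_j'\rangle^2$ are at most $7\ee^{-s}$. Since $b_j\perp m'$, we may define $\psi_j(s)=-\int_s^\infty\langle b_j,x_j'\rangle$, and we have
\begin{equation}\label{eq:bj}
\|b_j\|^2\le7\kappa\ee^{-s},\qquad|\langle b_j,e_k\rangle|\le7\ee^{-s},\qquad|\psi_j|\le7\ee^{-s}.
\end{equation}
Moreover $e_j$, $e_j'$, $b_j$ and $b_j'$ are all $O_*(\ee^{-s/2})$.

\step{3}{The interpolation inequality} Let $X$ consist of $0$ and all points $x_j(s)$. Attach the data $(\psi,b)=(\psi_j(s),b_j(s))$ to $x_j(s)$, and $(0,0)$ to $0$. The lower bounds on distances below show that this is consistent. Put $\tilde\omega=\omega/16$. Then $\tilde\omega(r)\ge r/8$, and so $W(a)\le4a^2$. We claim that, for $x,z\in X$ and $\Delta=\|x-z\|$,
\begin{equation}\label{eq:interp}
\big|\psi(x)-\psi(z)-\langle b(z),x-z\rangle\big|+\tfrac12W\big(2\|b(x)-b(z)\|\big)\le\frac{\Delta^2}{128}.
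\end{equation}
Let the two points be $x_j(s)$ and either $x_k(s+\tau)$ with $\tau\ge0$ or the point $0$, in either order.

\smallskip
\emph{Case 1: $\tau\ge\ee^{-s/3}$, or the second point is $0$.} By \eqref{eq:sep}, $\|m\|=\rho$ and \eqref{eq:tame}, we have $\Delta\ge\ee^{-0.35s}$. At both points $\|b\|\le\ee^{-0.49s}$. The left side of \eqref{eq:interp} is at most $14\ee^{-s}+\ee^{-0.49s}\Delta+32\ee^{-0.98s}$, which is below $\Delta^2/128$ for large $s$.

\smallskip
\emph{Case 2: $\tau<\ee^{-s/3}$, same cluster.} Here $x_j=x_k$, and \eqref{eq:sep} gives $\Delta\ge\frac12\varepsilon^2\rho\,\tau$. Up to sign, the expression inside the absolute value equals $\int_s^{s+\tau}\langle b_j-b(z),x_j'\rangle$. The bound on $b_j'$ shows that the left side of \eqref{eq:interp} is $O_*(\ee^{-s/2})\tau^2=O_*(\ee^{-s/2})\Delta^2$.

\smallskip
\emph{Case 3: $\tau<\ee^{-s/3}$, different clusters.} By \eqref{eq:xi},
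\[
\Delta^2\ge\tfrac12\ee^{-s}\big\|\Pi^\perp\xi_j-\ee^{-\tau/2}\Pi^\perp\xi_k\big\|^2\ge\tfrac d8\,\ee^{-s}.
\]
Since $m'\perp N$, the inner products of $m(s+\tau)-m(s)$ with $N(s)$ and with $N(s+\tau)$ are $O(\tau^2)$. Together with \eqref{eq:bj}, this gives
\[
|\langle b(z),x-z\rangle|\le14\ee^{-s}+O_*(\ee^{-s/2}\tau^2+\ee^{-s}\tau)\le15\ee^{-s}.
\]
So the first term in \eqref{eq:interp} is at most $29\ee^{-s}$.

Next let $a=2\|b(x)-b(z)\|$. Since $\kappa\le\varepsilon(s)^{-2}\le B\Lambda(s)$ on $[s,s+1]$, we have $a^2\le112B\Lambda(s)\ee^{-s}$. Also $a=O_*(\ee^{-s/2})\le\ell(s)/8\le\tilde\omega(\ell(s))$. Convexity of $\tilde\omega^{-1}$ therefore yields
\[
\tfrac12W(a)\le\frac{a^2}4\,\frac{\ell(s)}{\tilde\omega(\ell(s))}=\frac{4a^2}{\Lambda(s)}\le448B\ee^{-s}.
\]
Our choices of $d$ and $B$ give $29+448B\le d/1024$, which proves \eqref{eq:interp}.

\step{4}{Extension} On $X$ put $f(x)=\frac1{64}\|x\|^2+\psi(x)$ and $G(x)=\frac1{32}x+b(x)$. By convexity of $W$ and by \eqref{eq:interp},
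\[
W(\|G(x)-G(z)\|)\le\frac{\Delta^2}{128}+\tfrac12W\big(2\|b(x)-b(z)\|\big)\le f(x)-f(z)-\langle G(z),x-z\rangle .
\]
Theorem~\ref{thm:ALM} provides a convex extension $F$ whose gradient has modulus $\omega/2$. It is nonnegative, because $F(0)=0$ and $\nabla F(0)=0$.

Set $R=\frac{15}{64}\|\cdot\|^2+F$. Then $\Phi_R=\frac{31}{64}\|\cdot\|^2+F$ defines a problem in $\cP_d(\frac12,\omega)$ with $x_*=0$, and $\nabla\Phi_R(x_j)=x_j+b_j$. By \eqref{eq:presc} and Lemma~\ref{lem:basic}, the prescribed trajectories are the solution of \eqref{eq:flow}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:fail}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $B=B_0$ if $d<2^{16}$, and $B=2^{-20}d$ otherwise. In both cases $B$ is at least a universal multiple of $d$.

Suppose first that \eqref{eq:small} holds. Apply Proposition~\ref{prop:stab} with $M=\sqrt J$ in the first case, and Proposition~\ref{prop:dim} in the second. We obtain a solution with $\|\bar x(t)-x_*\|\ge\frac12\rho(s)$, where $s=\log(t+\ee^{s_0})$. The claim follows from \eqref{eq:rho}, because $\cI(t+\ee^{s_0})-\cI(t)$ is bounded.

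If \eqref{eq:small} fails, then $\lambda\ge\varepsilon_0^2$ everywhere, and \eqref{eq:lambda} gives $\log t\le4\cI(t)/(B\varepsilon_0^2)$. Take $\Phi_R(x)=\frac12\|x\|^2$, $C(0)=I$ and $\|\bar x(0)\|=1$. Then for $t\ge1$,
\[
\|\bar x(t)\|^2=\frac1{1+2t}\ge\frac13\exp\Big(-\frac{4\,\cI(t)}{B\varepsilon_0^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $B=B_0$. By \eqref{eq:lambda} the function $\lambda$ is integrable. Hence $\lambda(\infty)=0$, \eqref{eq:small} holds, and $\varepsilon\to0$. By \eqref{eq:rho}, $\rho$ decreases to a limit $\rho_\infty>0$. Let $\mathcal S$ be the circle of radius $\rho_\infty$ about $0$ in the first coordinate plane.

The problem of Lemma~\ref{lem:ridge} does not depend on $M$, $J$ or $h$. Under \eqref{eq:basin}, Proposition~\ref{prop:stab} and Lemma~\ref{lem:spiral} give
\[
x^{(j)}(t)=\rho_\infty N(\sigma(s))+o(1),
\]
where $\sigma$ is continuous and tends to infinity. Since $\Omega\simeq\varepsilon$ and $\inf_{s\ge1}s\,\varepsilon(s)>0$, the integral of $\Omega$ diverges. Thus $N$ turns infinitely often, and the set of accumulation points of $x^{(j)}$ is $\mathcal S$. For \eqref{eq:euler} the increments tend to zero, so the iterates have the same accumulation points as their interpolation.
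\end{proof}

\section{Conclusion}\label{sec:concl}

Let $d\ge2$, $J\ge d+1$ and $\omega(r)\ge4\mu r$. The particle-wise flow solves every problem in $\cP_d(\mu,\omega)$ from every full-rank ensemble exactly when $\omega$ satisfies the Osgood condition. Its worst-case exponent is $(\mu/d)\,\cI(t)$ up to a universal factor. Evaluating the subgradient at the mean, as in \cite{W26}, therefore changes the method substantially. It restores convergence beyond the Osgood threshold, and for smooth penalties it removes both the dimension and the condition number from the exponent.

These are worst-case statements. Our regularizers are constructed for the purpose, and the results do not decide the behavior for a particular penalty such as $\ell_1$ or total variation. The failing ensembles of Theorem~\ref{thm:fail} are initially narrow. The example producing the factor $1/d$ is tailored to its initial ensemble, which has repeated particles when $J>d+1$, and its constants are far from optimal. It would be of interest to know whether large random ensembles avoid this factor, and to determine the best constant in the exponent.

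\begin{thebibliography}{99}

\bibitem{ALM18} D.~Azagra, E.~Le~Gruyer and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018. arXiv:1706.02235.

\bibitem{B56} I.~Bihari. A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations. \emph{Acta Math. Acad. Sci. Hungar.} 7, 1956.

\bibitem{BP22} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022.

\bibitem{BW23} L.~Bungert and P.~Wacker. Complete deterministic dynamics and spectral decomposition of the linear ensemble Kalman inversion. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 2023.

\bibitem{CST20} N.~K.~Chada, A.~M.~Stuart and X.~T.~Tong. Tikhonov regularization within ensemble Kalman inversion. \emph{SIAM J. Numer. Anal.} 58, 2020.

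\bibitem{DGN14} O.~Devolder, F.~Glineur and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.

\bibitem{GHLS20} A.~Garbuno-Inigo, F.~Hoffmann, W.~Li and A.~M.~Stuart. Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler. \emph{SIAM J. Appl. Dyn. Syst.} 19, 2020.

\bibitem{HW23} M.~Hanu and S.~Weissmann. On the ensemble Kalman inversion under inequality constraints. arXiv:2312.13804, 2023.

\bibitem{ILS13} M.~A.~Iglesias, K.~J.~H.~Law and A.~M.~Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems} 29, 2013.

\bibitem{LC26} Z.~Lai and Y.~Chen. Affine invariant convergence of Fisher--Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

\bibitem{L21} Y.~Lee. $\ell_p$ regularization for ensemble Kalman inversion. \emph{SIAM J. Sci. Comput.} 43, 2021.

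\bibitem{M98} K.~I.~M.~McKinnon. Convergence of the Nelder--Mead simplex method to a nonstationary point. \emph{SIAM J. Optim.} 9, 1998.

\bibitem{P76} M.~J.~D.~Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM--AMS Proceedings 9, 1976.

\bibitem{SS17} C.~Schillings and A.~M.~Stuart. Analysis of the ensemble Kalman filter for inverse problems. \emph{SIAM J. Numer. Anal.} 55, 2017.

\bibitem{TC26} H.~Y.~Tan and Y.~Chen. Affine invariant exponential convergence for covariance preconditioned mean-field Langevin. arXiv:2612.12191, 2026.

\bibitem{THG17} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.

\bibitem{W22} S.~Weissmann. Gradient flow structure and convergence analysis of the ensemble Kalman inversion for nonlinear forward models. \emph{Inverse Problems} 38, 2022.

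\bibitem{W26} S.~Weissmann. Ensemble Kalman inversion with non-smooth regularization. arXiv:2603.21916, 2026.

\end{thebibliography}

\end{document}
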